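# The best-fit heuristic for the rectangular strip packing problem: The worst-case approximation ratio without rotations, up to a vanishing additive error

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cutting and packing; Rectangular strip packing; Best-fit heuristic; Approximation ratio

## Abstract

We study the best-fit heuristic of Burke, Kendall and Whitwell for packing $n$ rectangles of fixed orientation into a strip. Imahori and Yagiura showed that its worst-case approximation ratio lies between $\alpha/2-1$ and $2\alpha+3$, where $\alpha^\alpha=n$. We determine this ratio up to an additive error that tends to zero. With $\nu_k=3e^{-2}k^k$, the ratio is $k+n/\nu_{k+1}+O(1/k)$ for $\nu_k\le n<\nu_{k+1}$. In particular it is $\alpha+O(1)$, and we show that it never exceeds $\alpha+3$. The results hold for each of the three standard placement strategies, and also when the best of their three placements is returned.

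## 1. Introduction

The rectangular strip packing problem asks for a lowest possible arrangement of given rectangles in a strip of fixed width. It is one of the basic models of cutting and packing. Since it is NP-hard, large instances are usually handled by greedy construction methods. A prominent example is the *best-fit heuristic* of Burke et al. [3], which keeps filling the lowest part of the current placement with the widest rectangle that fits there.

Imahori and Yagiura [7] analyzed this heuristic for $n$ rectangles that cannot be rotated. They proved that its worst-case approximation ratio is between $\alpha/2-1$ and $2\alpha+3$, where $\alpha^\alpha=n$. These bounds give the order of growth, but they differ by a factor of four.

In this paper, we close the gap, again for rectangles of fixed orientation. Let $\nu_k=3e^{-2}k^k$. We prove that the worst-case ratio is

$$k+\frac{n}{\nu_{k+1}}+O\!\left(\frac1k\right)\qquad\text{for }\nu_k\le n<\nu_{k+1}.$$

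Thus the ratio is $\alpha+O(1)=(1+o(1))\ln n/\ln\ln n$. As a function of $\alpha$ it approaches a staircase: it is $\lfloor\alpha\rfloor+o(1)$ unless $\alpha$ is just below an integer. We also replace the guarantee $2\alpha+3$ by $\alpha+3$ for every $n$. Our lower bound uses the same instances for all three placement strategies of [3], so trying all three does not change the formula.

Section 2 defines the problem and reviews earlier work. Section 3 describes the heuristic and some properties of its placements. Section 4 proves the lower and upper bounds and combines them into the main theorem. Section 5 concludes.

## 2. Rectangular strip packing problem

### 2.1. Problem description

An instance consists of a strip of width $W$ and $n$ rectangles, where rectangle $i$ has width $0<w_i\le W$ and height $h_i>0$. The rectangles must be placed in the strip with disjoint interiors, and the height used is to be minimized. Throughout the paper, rotations are not allowed and no guillotine constraint is imposed.

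We write $h_{\mathrm{OPT}}$ for the optimal height and $h_{\mathrm{BF}}$ for the height obtained by the heuristic. Clearly $h_{\mathrm{OPT}}\ge\max_i h_i$ and $h_{\mathrm{OPT}}\ge\sum_i w_ih_i/W$. The *worst-case approximation ratio* $R(n)$ is the supremum of $h_{\mathrm{BF}}/h_{\mathrm{OPT}}$ over all instances with at most $n$ rectangles.

### 2.2. Literature review

Constant approximation ratios were first proved for the bottom left algorithm with decreasing widths by Baker et al. [2], and for level-oriented algorithms by Coffman et al. [4]. Later algorithms include a 2-approximation by Steinberg [9], a $(5/3+\varepsilon)$-approximation by Harren et al. [5], and an asymptotic approximation scheme by Kenyon and Rémila [8]. Simple placement rules are still being studied: Hougardy and Zondervan [6] recently obtained the ratio $13/6$ for the bottom left algorithm with a suitable order of the rectangles.

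The best-fit heuristic [3] and its variants, such as that of Aşık and Özcan [1], have mainly been evaluated by experiments. As far as we know, the bounds of Imahori and Yagiura [7] are the best previous bounds on its worst-case ratio. The same paper gives an $O(n\log n)$ time implementation. It also shows that with rotations the ratio is unbounded already for four rectangles, which is why we consider fixed orientations only.

We use two ideas from [7]. The first is that a waste interval on a horizontal line is narrower than every rectangle placed above the line (Lemma 1(ii) below). The second is to spread tall thin rectangles across the strip by means of flat rectangles of decreasing width and short blocking rectangles. The construction in [7] repeats this device in every layer. We use it once, and obtain each further layer from small height differences in the preceding one. The weights on horizontal lines in Lemma 4 follow the standard method of greedily building a dual solution to a covering problem.

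## 3. The best-fit heuristic

The heuristic maintains a *skyline*, that is, a step function over the width of the strip. Its maximal horizontal pieces are called *segments*, and the $y$-coordinate of a segment is its *level*. Initially the only segment is the bottom of the strip. Each step selects the lowest segment, or the leftmost one if several are lowest.

- If some unplaced rectangle fits on the segment, a widest such rectangle is placed at one end of it. Ties in width are resolved in favor of larger height. The top edge of the rectangle replaces the covered part of the segment.
- Otherwise the segment is *raised* to the level of its lower neighbor.

Adjacent pieces of equal level are merged. The *left*, *high* and *low strategies* place the rectangle at the left end, next to the higher neighbor, and next to the lower neighbor, respectively. The two walls of the strip count as infinitely high neighbors, and ties are resolved to the left.

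If a rectangle covers only part of the selected segment, the remainder is selected next. Hence an execution splits into *runs*. A run selects a segment and places rectangles on it until the segment is covered, its remainder is raised, or no rectangle is left. The levels of successive runs are nondecreasing. The top edge of a rectangle stays inside a single segment until a run selects that segment.

Let $y_i$ be the level of the bottom edge of rectangle $i$ in the final placement. We say that $i$ *crosses line* $t$ if $y_i<t\le y_i+h_i$. A *gap* on line $t$ is a maximal open interval of $(0,W)$ not covered by the rectangles that cross it. Fix a rectangle whose top edge is at $h_{\mathrm{BF}}$, call it the *top rectangle*, and let $b$ be the level of its bottom edge. Define

$$m(t)=\min\{w_i : y_i\ge t\}\quad(0\le t\le b),\qquad z=m(b).$$

The function $m$ is nondecreasing.

**Lemma 1.** *The following hold, whichever ends of the segments are used.*

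(i) *At the start of every run except the first, each segment contains the whole top edge of some rectangle.*

(ii) *For $0<t\le b$, each gap on line $t$ is the horizontal extent of one segment that was raised from below $t$ to at least $t$. It is narrower than every rectangle that was unplaced at that time, and hence narrower than $m(t)$.*

(iii) *There is a set of rectangles, called the spine, with widths at least $z$ and bottom edges below $b$, such that each line $t\in(0,b]$ is crossed by exactly one of them.*

**Proof.** (i) A run replaces the selected segment by top edges of new rectangles and possibly a raised remainder, which merges with a neighbor. The other segments can only grow. The claim follows by induction.

(ii) When the top rectangle is placed, the whole skyline is at level at least $b$. Over a gap, the skyline must therefore have reached line $t$ by raising. Let $S$ be a segment raised from below $t$ to at least $t$. Both its neighbors are at level at least $t$. Immediately beside $S$, the skyline cannot have reached line $t$ by an earlier raising, since afterwards the adjoining part of $S$ would have been at level at least $t$. Thus each side of $S$ touches a wall or a rectangle crossing line $t$, and $S$ spans a whole gap. No unplaced rectangle fitted on $S$, and all rectangles with $y_i\ge t$ were still unplaced.

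(iii) Assume $b>0$, and start with the first rectangle placed, which has width at least $z$. Suppose the rectangle last chosen has its top edge below $b$. The segment containing this edge is eventually selected. It has width at least $z$, and a rectangle of width $z$ is then still unplaced. Hence a rectangle of width at least $z$ is placed at this level, and we choose it next. We stop when a top edge reaches level $b$ or more. □

## 4. Approximation ratio of the best-fit heuristic

We show that $(\theta+O(1/k))\nu_{k+1}$ rectangles are sufficient and necessary for a ratio of $k+\theta$, where $k$ is an integer and $0<\theta\le1$. Both parts use the elementary estimate

$$3k^3(k-1)^{k-2}=(1+O(1/k))\,\nu_{k+1}.\tag{1}$$

All constants hidden in $O(\cdot)$ are absolute.

### 4.1. Lower bound

**Lemma 2.** *Let $k\ge4$ be an integer, $0<\theta\le1$ and $q=\max\{3,\lceil\theta k^2/(k-3)\rceil\}$. For every sufficiently small $\varepsilon>0$, there is an instance with at most*

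$$3qk^3(k-1)^{k-3}+2k+1=(\theta+O(1/k))\,\nu_{k+1}\tag{2}$$

*rectangles such that $h_{\mathrm{BF}}\ge k+\theta-\varepsilon$ under each of the three strategies, and $h_{\mathrm{OPT}}\le1+c\varepsilon$. Here $c$ depends only on $k$ and $\theta$.*

**Proof.** The heuristic will build tiers $0,1,\dots,k-1$ of equally spaced *pillars*, with a spine beside them and one last rectangle on the spine.

*Parameters.* For $1\le j\le k-2$ let $r_j=k-1$, and let $r_{k-1}=q$. Put

$$N_{k-1}=k^2,\qquad N_{j-1}=r_jN_j,\qquad N=N_0=qk^2(k-1)^{k-2},\qquad p_j=k^2/N_j.$$

Thus $p_j=r_jp_{j-1}\ge3p_{j-1}$ and $p_{k-1}=1$. Let $\ell_0=\dots=\ell_{k-2}=1$, $\ell_{k-1}=\theta$ and $Y_j=\ell_0+\dots+\ell_j$. Define widths by

$$\omega_0=2\varepsilon,\qquad f_j=p_j-\omega_j,\qquad\omega_{j+1}=f_j+3\varepsilon\qquad(0\le j\le k-1),$$

$$u_j=p_{j-1}-3\varepsilon\quad(2\le j\le k-1),\qquad v_j=2f_{j-1}+\omega_{j-1}\quad(1\le j\le k-1).$$

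Let $\sigma=\omega_k+\varepsilon$ and $W=k^2+\sigma+2\varepsilon$.

Take $\varepsilon<p_0/6$. We have $\omega_1=p_0+\varepsilon$. Induction gives $\omega_j\le p_{j-1}+\varepsilon$ and $\omega_{j+1}\ge2p_{j-1}+2\varepsilon$ for $1\le j\le k-1$. In particular $\omega_j>6\varepsilon$ for $j\ge1$. It follows that

$$\omega_1<v_1<2\omega_1,\qquad \omega_j<u_j=v_j-\omega_j\ \ (j\ge2),\qquad v_j<\omega_{j+1}\ \ (j\ge1),\tag{3}$$

and that $\omega_{k-1}<1/q$ and $\sigma<1$.

Let $S_0=\{1,\dots,N\}$. To obtain $S_j$, split $S_{j-1}$ in increasing order into groups of $r_j$ consecutive elements and keep the second element of each group. Then $|S_j|=N_j$. The *rank* of $i$ is the largest $j$ with $i\in S_j$. Define

$$o_i=\varepsilon\,\frac{N\cdot\operatorname{rank}(i)+i}{kN+1}\in(0,\varepsilon).$$

These numbers increase with the rank, and within one rank they increase with $i$.

The rectangles are listed in Table 1. The heights of the individual spine pieces are fixed in the next part of the proof.

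**Table 1.** The rectangles of the instance.

| Name | Number | Width | Height |
|---|---|---|---|
| Plate $T_i$ $(0\le i\le N)$ | one each | $\sigma+\varepsilon+(N-i)p_0$ | $\varepsilon$ |
| Block | 1 | $\varepsilon$ | $(N+2)\varepsilon$ |
| Pillar $P_i$ of tier 0 $(1\le i\le N)$ | one each | $\omega_0$ | $1-o_i-i\varepsilon$ |
| Spacer of tier 0 | $N$ | $f_0$ | $(N+2)\varepsilon$ |
| Pillar of tier $j$ $(1\le j\le k-1)$ | $N_j$ | $\omega_j$ | $\ell_j$ |
| Spacer of tier $j$ $(2\le j\le k-1)$ | $N_j$ | $u_j$ | $\varepsilon$ |
| Spine piece | at most $2k-2$ | $\sigma$ | $Y_{k-1}-(N+2)\varepsilon$ in total |
| Cap | 1 | $\omega_k$ | 1 |

Since $2\sum_{j\ge1}N_j\le3N/(k-1)$, there are at most $3Nk/(k-1)+2k+1$ rectangles. This is the left side of (2). The equality in (2) follows from (1) and $q=\theta k+O(1)$.

*A feasible placement.* We place the pillars, the spine pieces and the cap below level 1. The other rectangles have total height at most $c\varepsilon$ and are stacked above them.

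As $\varepsilon\to0$, the ratio $\omega_j/p_j$ tends to $\delta_j$, where $\delta_0=0$ and $(k-1)\delta_j=1-\delta_{j-1}$ for $1\le j\le k-2$. Summing these equations gives

$$k\sum_{j=1}^{k-2}\delta_j=k-2+\delta_{k-2}\le k-2+\frac1{k-1}.$$

For small $\varepsilon$, the pillars of tiers $0,\dots,k-2$ therefore have total width less than $k^2-2k+2$. Place them and the cap side by side. This leaves room for $2k-2$ unit squares.

Arrange the pillars of tier $k-1$ in $\lceil k^2/q\rceil$ rows of at most $q$ pillars. Each row has width at most 1 and height $\theta$, and the total height of the rows is at most $\theta k^2/q+\theta\le k-2$. A unit square holds $\lfloor1/\theta\rfloor>1/(2\theta)$ rows, so all rows can be stacked in the squares. The heights left free in the squares sum to at least $k\ge Y_{k-1}$. We choose the spine pieces to fit in these free parts, at most one per square, with the total height given in Table 1. Hence $h_{\mathrm{OPT}}\le1+c\varepsilon$.

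*The invariant.* We claim that for each $j=0,\dots,k-1$ there is a moment between two runs at which the following hold.

(a) The plates, the block and all rectangles of tiers at most $j$ have been placed. The cap and all rectangles of higher tiers are unplaced.

(b) The pillars of tier $j$ are equally spaced with period $p_j$. They can be indexed by $S_j$, in increasing or decreasing order from the left, so that pillar $i$ has its top edge on the skyline at level $Y_j-o_i$.

(c) These pillars divide the rest of the width into *inner spaces* of width $f_j$ and two intervals at the walls. One is the *end space*, of width at most $f_j+2\varepsilon$. The other is the *shaft*, of width at most $\sigma+f_j+2\varepsilon$. Over the inner spaces and the end space, the skyline is below $Y_j-\varepsilon$.

(d) The spine pieces placed so far occupy consecutive ranges of levels, starting at the top of $T_N$. The top edge of the last one, or of $T_N$ if there is none, is on the skyline in the shaft. We call it the *active edge*.

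*Tier 0.* The first run places $T_0$ at the left wall and the block to its right. For $i=1,\dots,N$, the next run selects the top edge of $T_{i-1}$ and places $T_i$, the widest remaining rectangle. The remainder has width $p_0<\omega_1$, so it receives a spacer of tier 0, which we call $F_i$, and then a pillar of tier 0. This pillar is $P_i$, because the heights of $P_1,\dots,P_N$ are decreasing.

The top of the block is above all plates and below the tops of all these spacers and pillars. Hence each strategy puts all of $T_1,\dots,T_N$ at the same end, and the skyline then reads as follows from left to right:

- left strategy: $T_N,F_N,P_N,\dots,F_1,P_1$, block;
- high strategy: $T_N,P_N,F_N,\dots,P_1,F_1$, block;
- low strategy: $P_1,F_1,\dots,P_N,F_N,T_N$, block.

In each case (a)–(d) hold for $j=0$.

*From tier $j-1$ to tier $j$.* Call a pillar of tier $j-1$ a *seat* if its index is in $S_j$, and a *divider* otherwise. The top of every seat is below the top of every divider. Since $r_j\ge3$, the two outermost pillars and both neighbors of each seat are dividers. A seat and its two adjacent inner spaces form a *well*, of width $v_j$.

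Let $y^*$ be the lowest level of the top of a divider, and consider the subsequent runs at levels below $y^*$. Their segments do not overlap dividers, and every unplaced rectangle has width at least $\omega_j>f_{j-1}+2\varepsilon$. There are three kinds of places to examine.

In the end space and in an inner space between two dividers, nothing fits. Segments there are only raised, and never above $Y_{j-1}$.

In the shaft, a segment containing the active edge receives a spine piece. Indeed, such pieces are the widest unplaced rectangles, and one is left because $y^*<Y_{k-1}-\varepsilon$. Any other segment in the shaft, including the remainder beside a new piece, has width at most $f_{j-1}+2\varepsilon$ and is raised. Thus (d) is preserved.

In a well, a segment below the top of the seat lies in an inner space. It is raised, and no higher than the top of the seat. Eventually the whole well is selected as one segment of width $v_j$. By (3), for $j\ge2$ it is filled exactly by one spacer and then one pillar of tier $j$. For $j=1$ it receives one pillar of tier 1, and the remainder is raised to the top of a divider. Afterwards the skyline over the well is at level at least $y^*$.

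There are $N_j$ wells, so they use up exactly the rectangles of tier $j$. Hence (a) holds after the last run below $y^*$.

The two dividers of a well have the same rank, so the one with the larger index is lower. It is on the same side in every well, and therefore the strategy uses the same end in every well. The new pillars thus have period $r_jp_{j-1}=p_j$. The one in the well of seat $i$ has its top at $Y_{j-1}-o_i+\ell_j=Y_j-o_i$. This proves (b).

A group of $r_j$ old pillars spans an interval of width $p_j-f_{j-1}$, which contains one new pillar. So the end space and the shaft each grow by at most $p_j-f_{j-1}-\omega_j=f_j-f_{j-1}$. Outside the old shaft and the new pillars, the skyline is at most $Y_{j-1}+\varepsilon<Y_j-\varepsilon$. This proves (c).

*The cap.* Once the invariant holds for $j=k-1$, only spine pieces and the cap remain, and all are wider than $f_{k-1}+2\varepsilon$. At levels up to $Y_{k-1}-\varepsilon$, they fit only on the segment containing the active edge. The spine pieces are wider than the cap, so they are placed first. The cap is then placed at level $Y_{k-1}-\varepsilon$ and reaches $k+\theta-\varepsilon$. □

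### 4.2. Upper bound

The arguments of this subsection hold whichever ends of the segments are used. We scale the two axes so that $W=h_{\mathrm{OPT}}=1$, and write $H=h_{\mathrm{BF}}$. All heights $h_i$ and the total area are then at most 1, and $b\ge H-1$. The areas of the spine and the top rectangle give $zH\le1$.

Let $d(t)$ be the total width of the rectangles crossing line $t$, and let $a(t)=\int_0^t d(y)\,\mathrm dy$ be the occupied area below this line. For any $c,\delta>0$ there is a line $t$ with

$$d(t)\le c\quad\text{and}\quad0<t\le a(t)/c+\delta.\tag{4}$$

To see this, take a member of $\{t>0:d(t)\le c\}$ within $\delta$ of the infimum of this set.

The instance of Lemma 2 spends three rectangles on each period of tier 0. We first show that this cost cannot be avoided.

**Lemma 3.** *For $0<t\le b$, we have $n+10\ge(3-11d(t))/m(t)$.*

**Proof.** Write $g=m(t)$ and $d=d(t)$. Call a rectangle *wide* if its width is at least $g$, and *narrow* otherwise. We count the two kinds separately, considering only runs at levels below $t$. During these runs a rectangle of width $g$ is unplaced.

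A run on a segment of width at least $g$ places wide rectangles until the remainder is narrower than $g$. Call this remainder, which may be empty, the *tail* of the run. Consider an $x$-coordinate that lies in no tail, ignoring the finitely many coordinates of vertical edges. The first run covers it by a wide rectangle. If the top edge of that rectangle is below $t$, the next run containing $x$ has width at least $g$ and again covers $x$ by a wide rectangle. Continuing in this way, we find a rectangle that covers $x$ and crosses line $t$. The tails therefore cover a set of length at least $1-d$. Each tail is narrower than $g$, so there are at least $(1-d)/g$ wide rectangles.

Next, call a rectangle crossing line $t$ *thin* if its width is at most $g/2$. Let $\rho$ be the last run that places a thin rectangle, if there is one. A gap on line $t$ is *good* if it lies between two thin rectangles placed before $\rho$. All gaps are narrower than $g$, so the other gaps can be bounded as follows.

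- The gaps touching a wall have total width at most $2g$.
- At most $2d/g$ crossing rectangles are not thin. The gaps touching them have total width at most $4d$.
- The narrow rectangles placed by $\rho$ lie in one interval narrower than $g$. The gaps touching thin rectangles of $\rho$ thus have total width at most $3g$.

Hence the good gaps have total width at least $1-5d-5g$.

Assign to each good gap the thin rectangle on its left. Now suppose a good gap has width at least $g/2$. By Lemma 1(ii), the raising that creates it has not happened at the start of $\rho$, because a thin rectangle is still unplaced. At that moment the skyline is below $t$ over the gap and at least $t$ on both sides. By Lemma 1(i), some rectangle has its whole top edge on this part of the skyline. It is narrow and does not cross line $t$, and we assign it to the gap as well.

No rectangle is assigned twice, and a good gap of width $x$ receives at least $2x/g$ rectangles. So there are at least $(2-10d)/g-10$ narrow rectangles. Adding the two counts proves the lemma. □

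The next lemma extracts from an arbitrary execution a sequence of layers that obeys an area constraint like that of the tiers in Lemma 2.

**Lemma 4.** *Let $0<t\le H-3$. There are a level $s\in[t,t+1)$ and finitely many numbers $\ell_j\in(0,1]$ and $r_j\ge1$ such that*

$$\sum_j\ell_j=b-s,\qquad\prod_jr_j=\frac z{m(s)},\qquad\sum_j\frac{\ell_j}{1+r_j}+z(H-t-3)\le1-a(t).$$

**Proof.** Let $B$ be the set of levels $y_i$ in $[t,b]$, and let $B'=B\cap[t+1,b]$. Then $b\in B'$, and every rectangle crossing a line of $B'$ has $y_i\in B$.

We give weights to the lines $u\in B'$ in increasing order. Let $\mu_u$ be the largest number such that

$$\sum_{v\in B',\ s<v\le u}\left(1+\frac{m(v)}{m(s)}\right)\mu_v\le u-s\qquad\text{for all }s\in B\cap[u-1,u).\tag{5}$$

There is at least one such $s$, because a spine rectangle crosses line $u$. The inequalities for earlier lines show that $\mu_u=0$ would be feasible. Thus $\mu_u\ge0$, and for each $u$ equality holds in (5) for some $s$. Let $M=\sum_{u\in B'}\mu_u$.

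Suppose rectangle $i$ crosses a nonempty set $B_i$ of lines of $B'$. Apply (5) with $s=y_i$ and $u=\max B_i$. Since $w_i\ge m(y_i)$, we obtain

$$\sum_{v\in B_i}(w_i+m(v))\mu_v\le w_ih_i\qquad\text{and}\qquad\sum_{v\in B_i}\mu_v\le h_i.\tag{6}$$

Now fix $v\in B'$, and let $Q$ be the spine rectangle crossing it. The number of gaps on this line exceeds the number of crossing rectangles by at most one. By Lemma 1(ii) and $m(v)\le z$,

$$(w_Q-z)+\sum_{i\ne Q\text{ crossing }v}(w_i+m(v))\ \ge\ 1-z-2m(v)\ \ge\ 1-3z.$$

Multiply by $\mu_v$ and sum over $v$. By (6), a spine rectangle $Q$ contributes at most $(w_Q-z)h_Q$, and any other rectangle contributes at most its area. All contributing rectangles lie above line $t$. A vertical slice of width $z$ in each spine rectangle is left uncounted, and so is the top rectangle. The uncounted area above line $t$ is therefore at least $z(H-t)$, and

$$(1-3z)M\le1-a(t)-z(H-t).$$

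Since $H-t\ge3$ and $z\le1/H<1/3$, this gives $M\le1$. Adding $3zM\le3z$, we get

$$M+z(H-t-3)\le1-a(t).\tag{7}$$

Finally, put $s_0=b$. As long as $s_{j-1}\in B'$, choose $s_j$ so that (5) is an equality for $u=s_{j-1}$ and $s=s_j$. This decreasing sequence ends at some $s\in[t,t+1)$. Set $\ell_j=s_{j-1}-s_j$ and $r_j=m(s_{j-1})/m(s_j)$. The two identities of the lemma follow by telescoping. Since $m$ is nondecreasing, equality in (5) gives

$$\frac{\ell_j}{1+r_j}\le\sum_{v\in B',\ s_j<v\le s_{j-1}}\mu_v.$$

Summing over $j$ and using (7) completes the proof. □

To optimize over these layers, we introduce the function

$$\psi(c)=\min_{r\ge1}\left(\ln r+\frac c{1+r}\right)\qquad(c\ge0).$$

As a minimum of increasing affine functions, $\psi$ is nondecreasing and concave. Since $\psi(0)=0$, it is also subadditive. Moreover,

$$\psi(c)\le1+\ln(1+c)\ \ (c\ge0),\qquad\psi(c)\ge1+\ln\!\left(c-1-\min\left\{\tfrac12,\tfrac2c\right\}\right)\ \ \left(c>\tfrac32\right).\tag{8}$$

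For the first inequality, take $r=1+c$. For the second, put $x=1/(1+r)\le1/2$. The expression to be minimized becomes $\ln(1/x)+\ln(1-x)+cx$, which is increasing for $x>2/c$. We may thus assume $x\le\min\{1/2,2/c\}$. The claim then follows from $\ln(1-x)\ge-x-x^2$ and the inequality $\ln(1/x)+c'x\ge1+\ln c'$ for $c'>0$.

Multiply the inequality of Lemma 4 by any $\lambda>0$ and use the product identity. This gives

$$\ln\frac1{m(s)}\ \ge\ \sum_j\psi(\lambda\ell_j)+\ln\frac1z+\lambda z(H-t-3)-\lambda+\lambda a(t).\tag{9}$$

**Lemma 5.** *There is an absolute constant $C$ with the following property. If $H\ge k+\theta$ for a positive integer $k$ and $0<\theta\le1$, then $n\ge(\theta-C/k)\nu_{k+1}$.*

**Proof.** The claim is trivial when $k\theta\le C$. We may therefore assume that $k\theta$, and hence $k$, exceeds any prescribed absolute constant. For $x\ge0$ define the nondecreasing functions

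$$\Phi(x)=\lfloor x\rfloor\psi(k)+\psi\bigl(k(x-\lfloor x\rfloor)\bigr),\qquad G(x)=\Phi(x)+1+\ln(k(k-10))-k.$$

For numbers $\ell_j\in[0,1]$ we have $\sum_j\psi(k\ell_j)\ge\Phi(\sum_j\ell_j)$. Indeed, if two of them lie in $(0,1)$, we can move them apart, keeping their sum, until one reaches 0 or 1. By concavity this does not increase the left side.

For $0<t\le7$, let $s(t)$ be the level given by Lemma 4. Apply (9) with $\lambda=k$, use $H-t-3\ge k-10$, and minimize over $z$. We obtain

$$\ln\frac1{m(s(t))}\ge G(b-s(t))+k\,a(t).\tag{10}$$

By (8) and (1), for $3/(2k)<\theta'\le1$ we have

$$3e^{G(k-2+\theta')}\ \ge\ 3k(k-10)\left(k\theta'-\tfrac32\right)\left(k-1-\tfrac2k\right)^{k-2}\ \ge\ (\theta'-O(1/k))\,\nu_{k+1}.\tag{11}$$

Let $L=k-2+\theta$, so that $b\ge L+1$. If $n+10>3e^{G(L)}$, then (11) proves the lemma. Assume from now on that $n+10\le3e^{G(L)}$.

By (4), there is a line $t_0$ with $d(t_0)\le1/6$ and $0<t_0\le6a(t_0)+1/k\le7$. For $t_0\le t\le7$, Lemma 3 gives $n+10\ge1/m(t_0)\ge1/m(s(t))$. Together with (10), this yields

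$$k\,a(t)\le\ln3+\Phi(L)-\Phi(L+1-s(t))\qquad(t_0\le t\le7).\tag{12}$$

Note that $L+1-s(t)>L-t$. We use (12) three times.

First, the interval $[L-t_0,L]$ is cut by the integers into at most eight pieces. By subadditivity, $\Phi$ increases by at most $\psi(kt_0)$ on each piece. Hence (12) and (8) give

$$\frac{kt_0-1}6\le\ln3+8+8\ln(1+kt_0).$$

It follows that $t_0=O(1/k)$. In particular, we may assume $t_0\le\theta/2$.

Second, we have $s(t_0)\ge\theta/2$. Otherwise $L+1-s(t_0)>k-1+\theta/2$, and so

$$\Phi(L+1-s(t_0))-\Phi(L)\ge\psi(k)+\psi(k\theta/2)-\psi(k\theta)\ge\psi(k\theta/2)>\ln3.$$

This contradicts (12), since $a(t_0)\ge0$.

Third, (12) for $t=\theta/2$ and (8) give

$$k\,a(\theta/2)\le\ln3+\psi(k\theta)-\psi(k\theta/2)\le\ln3+\ln\frac{1+k\theta}{k\theta/2-3/2}<3.$$

Hence some line $t_1\in(0,\theta/2]$ has $d(t_1)\le6/(k\theta)$.

Since $t_1\le s(t_0)$, we have $m(t_1)\le m(s(t_0))$. Apply Lemma 3 to $t_1$, then (10) to $t_0$, and then (11) with $\theta'=\theta-t_0$. We conclude that

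$$n+10\ \ge\ \left(1-\frac{22}{k\theta}\right)\frac3{m(s(t_0))}\ \ge\ \left(1-\frac{22}{k\theta}\right)3e^{G(L-t_0)}\ \ge\ (\theta-O(1/k))\,\nu_{k+1}.$$

The term 10 is absorbed in the error term. □

Lemma 4 also gives a bound without unspecified constants.

**Lemma 6.** *For every instance with $n$ rectangles, $H\le\alpha+3$, where $\alpha^\alpha=n$.*

**Proof.** Every rectangle is placed at level 0 or at the level of the top of an earlier rectangle. So $H\le n$, which settles the case $n\le4$. Let $n\ge5$, so that $\alpha>2.1$, and suppose that $x=H-3>\alpha$.

Put $\lambda=x+3/2$. By (4), there is a line $t$ with $d(t)\le1/2$ and $0<t\le2a(t)+1/(10\lambda)<x$. The top rectangle does not cross this line, so the line has at most $n$ gaps. Lemma 1(ii) gives $2n\ge1/m(t)$.

Now apply (9). We have $m(t)\le m(s)$, $1/z\ge H$ and $\sum_j\ell_j\ge x+1-t$. By concavity and (8), $\psi(\lambda\ell_j)\ge\ell_j(1+\ln x)$. Therefore

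$$\begin{aligned}\ln(2n)&\ge(x+1-t)(1+\ln x)+\ln H-\lambda+\frac{\lambda t}2-\frac1{20}\\&=x\ln x+\ln(xH)-\frac{11}{20}+t\left(\frac x2-\frac14-\ln x\right).\end{aligned}$$

The last bracket is at least $3/4-\ln2>0$, and $xH>10$. Hence $n>x^x>\alpha^\alpha$, a contradiction. □

### 4.3. Worst-case approximation ratio

Lemmas 2, 5 and 6 together give the main result.

**Theorem 1.** *Consider the rectangular strip packing problem without rotations. Let $R(n)$ be the worst-case approximation ratio of the best-fit heuristic with the left, high or low strategy, or of the algorithm returning the best of these three placements. Let $\nu_k=3e^{-2}k^k$ and $\alpha^\alpha=n$.*

(i) *If $k$ is the positive integer with $\nu_k\le n<\nu_{k+1}$, then*

$$R(n)=k+\frac n{\nu_{k+1}}+O\!\left(\frac1k\right).$$

(ii) *We have $R(n)\le\alpha+3$ for all $n$, and $R(n)>\alpha-2$ for all $n\ge5^5$.*

**Proof.** The instances of Lemma 2 work for all three strategies at once, and the upper bounds hold for each strategy. So the following argument covers all four algorithms.

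(i) We may assume that $k$ is large. Let $C$ be a constant for which Lemma 5 holds and the number in (2) is at most $(\theta+C/k)\nu_{k+1}$. Put $x=n/\nu_{k+1}<1$.

If $x>C/k$, Lemma 2 with $\theta=x-C/k$ and $\varepsilon\to0$ gives $R(n)\ge k+x-C/k$. If $x\le C/k$, apply Lemma 2 with $k-1$ in place of $k$ and $\theta=1-C/(k-1)$. The instances have at most $\nu_k\le n$ rectangles, so $R(n)\ge k-C/(k-1)=k+x-O(1/k)$.

Conversely, consider an instance with at most $n$ rectangles and ratio $H>k$. We have $H<k+1+(C+1)/(k+1)$, since otherwise Lemma 5 would give $n\ge\nu_{k+2}/(k+1)>\nu_{k+1}$. Thus $\theta=\min\{H-k,1\}$ satisfies $H\le k+\theta+O(1/k)$. Lemma 5 gives $\theta\le x+C/k$, as required.

(ii) The upper bound is Lemma 6. For the lower bound, let $k=\lfloor\alpha\rfloor-1\ge4$, and choose $\theta$ so small that $q=3$. The number of rectangles in Lemma 2 is at most

$$9k^3(k-1)^{k-3}+2k+1\le15k^2(k-1)^{k-2}\le(k+1)^{k+1}\le n.$$

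Here we used $(k+1)^3/k^2\ge7$ and $((k+1)/(k-1))^{k-2}\ge1+2(k-2)/(k-1)\ge7/3$. Hence $R(n)\ge k>\alpha-2$. □

The staircase behavior follows from (i). Fix $\delta>0$, and suppose that $k\le\alpha\le k+1-\delta$ for an integer $k$. Then $n\ge\nu_k$ and $n/\nu_{k+1}=O(k^{-\delta})$. Hence $R(n)=\lfloor\alpha\rfloor+o(1)$ as $n\to\infty$ through such values.

## 5. Conclusions

For rectangles of fixed orientation, we determined the worst-case approximation ratio of the best-fit heuristic up to an additive error of $O(1/\alpha)$. The earlier bounds differed by a factor of four. The formula is the same for the left, high and low strategies and for the best of the three, and the upper bounds hold for any rule that chooses an end of the selected segment.

Our lower bound relies on the three strategies treating all wells of a tier alike. We leave open whether the same formula holds when the ends are chosen at random or with look-ahead.
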